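# Graph Homophily Has a Unique Consistent Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

A labeled graph is homophilic if its edges tend to stay within classes. Homophily measures often disagree, so they are compared through lists of desirable properties. Mironov and Prokhorenkova recently constructed a measure with all the listed properties, *unbiased homophily*, and did not address whether it is the only one. We show that it is far from the only one: measures with all these properties can disagree even on whether a graph is homophilic. We then prove that four qualitative consistency requirements remove this freedom completely. Three of them concern pooling graphs, splitting a class at random, and combining independent attributes. They force a graph to be homophilic exactly when $\sum_i\sqrt{|E_i|}>\sqrt{|E|}$, where $E_i$ is the set of edges inside class $i$. With the fourth, the measure must be an increasing function of unbiased homophily. We assume no functional form and no smoothness, and the measure may depend on the whole graph rather than on edge counts between classes. None of the four requirements can be dropped. The same argument singles out one measure for directed graphs and one for uniform hypergraphs.

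## 1 Introduction

In many networks, nodes belong to classes: papers have topics, users have nationalities, atoms have types. One of the first questions about such a network is whether its edges prefer to join nodes of the same class. The answer is used to describe segregation in social networks and to choose models in graph machine learning. It is given by a *homophily measure*, and different measures often give different answers.

To decide which measure to trust, Platonov et al. [2] listed the properties that a good measure should have and asked whether they can all be satisfied. Mironov and Prokhorenkova [1] answered this question by constructing *unbiased homophily*. They presented it as one example and made no claim of uniqueness. They also proved that the properties are contradictory for directed graphs, and proposed two further problems: to find a consistent list and a best measure for directed graphs, and to extend the analysis to higher-order networks.

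An existence theorem does not tell us which measure to use. Indeed, we show that measures with all the properties disagree on the sign of homophily as soon as one pair of classes is homophilic and another is heterophilic. So the original question remains: is there a right way to measure homophily?

We answer it with a uniqueness theorem. Consider three requirements:

- the union of two homophilic graphs is homophilic;
- a homophilic graph stays homophilic when a class is subdivided at random;
- two independent attributes that are not homophilic do not become homophilic when combined.

Each of these is satisfied by some measure already in use. We prove that together with the known properties, they allow exactly one definition of a homophilic graph. If, in addition, a comparison of two graphs is preserved when the same share of heterophilic edges is removed from both, then the measure is unbiased homophily up to an increasing change of scale.

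The theorem covers arbitrary functions of a labeled weighted graph, including those that use individual neighborhoods, longer paths, or spectra. That only edge counts matter is a conclusion. We also prove two variants of the result on the sign: one that assumes no null model, and one for simple graphs that uses no weights and no continuity.

Then, we turn to directed graphs and uniform hypergraphs. Our list of properties is consistent in both settings and again determines a single measure.

To sum up, our paper turns unbiased homophily from an example into the unique solution, and shows what its directed and higher-order versions must be.

## 2 Background on Homophily Measures

We start with notation. A *graph* $G$ consists of a finite node set $V$, labels $y_v$, and symmetric weights $w(u,v)\ge 0$. Loops are allowed. For a simple graph, $w$ is the adjacency matrix. Put

$$l_{ij}=\sum_{y_u=i,\;y_v=j}w(u,v),\qquad |G|=\sum_{i,j}l_{ij},\qquad c_{ij}=\frac{l_{ij}}{|G|},\qquad D_i=\sum_j l_{ij},\qquad a_i=\frac{D_i}{|G|}.$$

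The matrix $L=(l_{ij})$ is the *class adjacency matrix*, and $C=(c_{ij})$ is its normalization. As in [1], we only consider graphs for which $L$ has at least two non-zero entries.

An edge is *homophilic* if its ends have the same label and *heterophilic* otherwise. A class $i$ is *active* if $l_{ii}>0$. A graph is *mixed* if it has a heterophilic edge and at least two active classes.

A *homophily measure* is a real function $h$ on graphs that does not change when we rename nodes or classes, add isolated nodes, or multiply all weights by a positive constant. These conventions include the class symmetry and empty class tolerance of [1]. A measure is *edge-wise* if it depends only on $C$. We do not assume this unless we say so.

**Edge homophily** is $h_{edge}=\sum_i c_{ii}$.

**Adjusted homophily** [2, 3] is $h_{adj}=\big(\sum_i c_{ii}-\sum_i a_i^2\big)/\big(1-\sum_i a_i^2\big)$.

**Balanced homophily** is $h_{bal}=\big(\sum_i c_{ii}/a_i-1\big)/(m-1)$, where the sum is over the $m$ classes with $a_i>0$. It is the class homophily of [4] without the truncation at zero, see [2].

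**Unbiased homophily** [1] is

$$h_{unb}=\frac{\sum_{i<j}(\sqrt{c_{ii}c_{jj}}-c_{ij})}{\sum_{i<j}(\sqrt{c_{ii}c_{jj}}+c_{ij})}=\frac{T^2-1}{T^2+1-2h_{edge}},\qquad\text{where } T=T(G)=\sum_i\sqrt{c_{ii}}.$$

We use the following four *basic properties*.

- *Continuity.* For fixed nodes and labels, $h$ is continuous in the weights.
- *Maximal agreement.* We have $h\le R_{max}$, with equality exactly when there are no heterophilic edges.
- *Constant baseline.* We have $h=R_{base}$ whenever $w(u,v)=\theta_u\theta_v$ for some $\theta\ge0$.
- *Monotonicity.* Raising a homophilic weight or lowering a heterophilic weight does not decrease $h$. It strictly increases $h$ if the original graph is mixed.

A graph is *homophilic*, *neutral*, or *heterophilic* according to whether $h$ is above, at, or below $R_{base}$. We call this the *verdict* of $h$.

The *full list* of [1] is stated for edge-wise measures and is stronger in two ways. It includes *minimal agreement*: $h$ attains its minimum exactly on graphs without homophilic edges. It also requires strict monotonicity whenever the change increases $h_{edge}$. It is proved in [1] that $h_{unb}^{\alpha}=h_{unb}+\alpha\min(T,1)$ satisfies the full list for every $\alpha>0$, with $R_{base}=\alpha$. The measure $h_{unb}$ itself, which [1] recommends for practice, has the basic properties.

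Most earlier axiomatic work on homophily checks given measures against a list [1, 2, 5]. Characterization theorems are known for neighboring problems. Gösgens et al. [6] reduce good binary classification measures to an infinite family. Frankel and Volij [7] characterize indices of school segregation. In the economics of matching, a likelihood-ratio index is characterized among functions of a matching table, using a numerical decomposition identity as an axiom [8]. Our new requirements involve only verdicts and comparisons.

The quantity $T$ has also appeared as an agreement measure in peer prediction [9]. One step of our proof is the tensor power trick, which Aubrun and Nechita [10] used to characterize the $\ell_p$ norms. We are not aware of an earlier uniqueness theorem for $T$ or $h_{unb}$.

## 3 Inconsistency of Good Homophily Measures

For classes $i\ne j$, let $\delta_{ij}=\sqrt{l_{ii}l_{jj}}-l_{ij}$. The sign of $\delta_{ij}$ shows whether these two classes, taken alone, are homophilic or heterophilic. If two pairs of classes disagree, then the known properties do not determine the verdict.

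**Proposition 3.1.** *Suppose the numbers $\delta_{ij}$ of a graph $G$ take both signs. Then $G$ is homophilic for one measure satisfying the full list and heterophilic for another.*

The proof is in Appendix C.

**Example.** The Cora citation graph has $h_{unb}=0.92$ [1], so some $\delta_{ij}$ is positive. Attach one node of a new class by a single edge. This creates a negative $\delta_{ij}$. Hence some measure satisfying the full list calls the resulting graph heterophilic.

## 4 Consistency Properties of Homophily Measures

The known properties say little about how graphs with different classes relate to each other, although comparing such graphs is the purpose of a homophily measure. We propose four properties that address this.

For graphs on the same labeled nodes, $G+G'$ is obtained by adding the weights. Since isolated nodes do not matter, this includes disjoint unions.

**Property 1.** *Pooling* requires that if $G$ and $G'$ are homophilic, then so is $G+G'$.

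If every molecule in a dataset is homophilic, the dataset should be homophilic too. A violation is a form of Simpson's paradox [11].

**Example.** Let $G$ have one edge inside class 1, one inside class 2, and eight edges between classes 3 and 4. Let $G'$ be the same with the roles of $\{1,2\}$ and $\{3,4\}$ exchanged. Then $h_{bal}=1/3$ for both, but $h_{bal}=-1/15$ for their union. Adjusted homophily does satisfy pooling. Its sign is that of $\operatorname{tr}L-\sum_iD_i^2/|G|$, and the subtracted term is subadditive by the Cauchy–Schwarz inequality.

Next, suppose we divide a class into subclasses by rolling a die with positive probabilities $p_1,\dots,p_s$. As with the constant baseline, we work with the expected graph. A *noisy split* replaces each node $v$ of the class by copies $v_1,\dots,v_s$, which belong to $s$ new classes. Weights are inherited and multiplied by $p_a$ for each endpoint that is an $a$-th copy.

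**Property 2.** *Noise tolerance* requires that a noisy split of a homophilic graph is homophilic.

Meaningless distinctions may weaken homophily, but they should not erase or reverse it. This is a weak analog of the group division property for segregation indices [7].

**Example.** Take one edge inside class 1 and one edge between classes 2 and 3. Then $h_{adj}=1/5$. After a noisy split of class 1 into three equal parts, $h_{adj}=-1/19$. Balanced homophily is noise tolerant, since a noisy split preserves $\sum_i c_{ii}/a_i$.

The *product* $G\times G'$ has nodes $(v,v')$, labels $(y_v,y'_{v'})$, and weights $w(u,v)\,w'(u',v')$. It describes two attributes that affect the edges independently.

**Property 3.** *Intersection* requires that if neither $G$ nor $G'$ is homophilic, then $G\times G'$ is not homophilic.

**Example.** Suppose that age and profession mix independently and neither is homophilic. Then the pair (age, profession) should not be homophilic. Both $h_{adj}$ and $h_{bal}$ have this property, because $\sum_i c_{ii}$, $\sum_i a_i^2$, and $\sum_i c_{ii}/a_i$ are multiplicative.

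Properties 1–3 concern only the verdict. The last property concerns comparisons. Let $G^{(t)}$ be $G$ with all heterophilic weights multiplied by $t>0$.

**Property 4.** *Thinning consistency* requires that, for every $t>0$, we have $h(G)\ge h(G')$ if and only if $h(G^{(t)})\ge h(G'^{(t)})$.

**Example.** Take two complete graphs with loops and unit weights, one with two equal classes and one with three. Both are neutral. After we halve the heterophilic weights, $h_{adj}$ and $h_{bal}$ equal $1/3$ on the first graph and $1/4$ on the second. Thus, the same change is scored differently only because the number of classes differs. Unbiased homophily gives $1/3$ in both cases.

## 5 The Only Measure Having All the Properties

### 5.1 Uniqueness

Our first theorem determines which graphs are homophilic.

**Theorem 5.1.** *Let $h$ have the basic properties and Properties 1–3. Then a graph $G$ is homophilic if $T(G)>1$, neutral if $T(G)=1$, and heterophilic if $T(G)<1$.*

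The second determines how any two graphs compare.

**Theorem 5.2.** *A homophily measure $h$ has the basic properties and Properties 1–4 if and only if $h=\varphi\circ h_{unb}$ for a continuous strictly increasing function $\varphi:[-1,1]\to\mathbb R$.*

The proofs are in Appendices A and B.

**Interpretation.** We have $T>1$ exactly when no probability vector $\mu$ satisfies $\mu_i^2\ge c_{ii}$ for all $i$. So a graph is homophilic when random mixing cannot supply its intra-class edges, whatever class proportions we try. For the scale, suppose that $w(u,v)$ equals $p\,\theta_u\theta_v$ within classes and $q\,\theta_u\theta_v$ between them. Then $h_{unb}=(p-q)/(p+q)$, regardless of the number of classes, their sizes, and the node parameters $\theta$.

**Idea of the proof.** By continuity, two homophilic edges in different classes together with one very light heterophilic edge form a homophilic graph. A noisy split spreads a homophilic edge over many classes with weights $p_a^2$, and this is where the square roots come from. By pooling such pieces, we assemble every graph whose $T$ exceeds some constant $M$. Since $T$ is multiplicative, taking powers lowers $M$ to $1$. Conversely, a graph with $T<1$ can be pooled with a graph with $T>1$ to give a neutral graph, so it cannot be homophilic.

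### 5.2 No Property Can Be Dropped

**Proposition 5.3.** *For each of Properties 1–4, there is an edge-wise measure that violates it but has the basic properties and the other three.*

These measures are constructed in Appendix C and listed in Table 1. Regarding the first column, $h_{adj}$ is not monotone [1], and $h_{bal}$ is discontinuous when a class vanishes.

**Table 1.** Properties of homophily measures.

| | basic | pooling | noise tolerance | intersection | thinning |
|---|:-:|:-:|:-:|:-:|:-:|
| $h_{adj}$ | ✗ | ✓ | ✗ | ✓ | ✗ |
| $h_{bal}$ | ✗ | ✗ | ✓ | ✓ | ✗ |
| $h_{\rho}$ | ✓ | ✗ | ✓ | ✓ | ✓ |
| $h_{sq}$ | ✓ | ✓ | ✗ | ✓ | ✓ |
| $h_{2}$ | ✓ | ✓ | ✓ | ✗ | ✓ |
| $h_{unb}^\alpha$ | ✓ | ✓ | ✓ | ✓ | ✗ |
| $h_{unb}$ | ✓ | ✓ | ✓ | ✓ | ✓ |

Uniqueness also shows what cannot be added to the list. First, $h_{unb}=-1$ on every graph with a single active class. By Theorem 5.2, this exception to minimal agreement, noted in [1], is unavoidable under our properties.

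Second, [1] proposes *randomization monotonicity*. It implies that a heterophilic $C$ cannot become homophilic when averaged with the matrix $(a_ia_j)$. Take $c_{11}=c_{22}=1/6$ and $c_{34}=c_{43}=1/3$. Then $T=2/\sqrt6<1$, while the average has $T=2\sqrt{7/72}+2\sqrt{1/18}>1$. By Theorem 5.1, randomization monotonicity cannot be combined with the basic properties and Properties 1–3.

### 5.3 The Null Model Is Also Determined

The constant baseline involves a choice of what counts as random mixing. If noise tolerance and intersection are required in both directions, this choice disappears.

**Theorem 5.4.** *Let $h$ be an edge-wise measure with continuity, maximal agreement, and monotonicity. Let $R<R_{max}$ be any number such that $h<R$ on graphs without homophilic edges, and define verdicts using $R$ in place of $R_{base}$. Suppose that Properties 1–3 hold, that noisy splits of non-homophilic graphs are non-homophilic, and that products of homophilic graphs are homophilic. Then $h(G)-R$ has the sign of $T(G)-1$. In particular, $h$ has constant baseline with $R_{base}=R$.*

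The proof is in Appendix D.

### 5.4 Simple Graphs

Our proofs so far use weights and loops, while most datasets are simple graphs. The square roots do not come from these conventions.

The *$N$-fold blow-up* of a simple graph replaces each node $v$ by twins $(v,1),\dots,(v,N)$ with the same label, and each edge by $K_{N,N}$. In a *noisy blow-up*, we also choose a partition of $\{1,\dots,N\}$ for each class, and subdivide the class according to the block containing the second coordinate.

**Theorem 5.5.** *Let $\mathcal H$ be a family of labeled simple graphs in which membership is unaffected by renaming nodes or classes and by isolated nodes. Suppose that:*

1. *$\mathcal H$ is closed under adding homophilic edges, deleting heterophilic edges, edge-disjoint unions, and noisy blow-ups;*
2. *the complement of $\mathcal H$ is closed under products and blow-ups;*
3. *no noisy blow-up of a one-class graph is in $\mathcal H$;*
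4. *for some $q\ge1$, $\mathcal H$ contains the matching with $q$ edges in class 1, $q$ edges in class 2, and one edge between classes 3 and 4.*

*Then $G\in\mathcal H$ if $\sum_i\sqrt{|E_i|}>\sqrt{|E|}$, and $G\notin\mathcal H$ if $\sum_i\sqrt{|E_i|}<\sqrt{|E|}$.*

The family defined by the first inequality satisfies all four conditions. The proof is in Appendix E.

## 6 Homophily for Directed Graphs and Hypergraphs

Fix $k\ge2$. A *$k$-graph* has weights $w:V^k\to[0,\infty)$. In the *undirected* setting, $w$ is symmetric in its arguments. In the *directed* setting, it is arbitrary. This covers directed graphs and $k$-uniform hypergraphs, with repeated nodes playing the role of loops.

A tuple is homophilic if all its nodes have the same label, and heterophilic otherwise. Let $|G|$ be the total weight and $e_i$ the weight of the tuples inside class $i$. A class is active if $e_i>0$. We require at least two different tuples of labels to carry positive weight.

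All definitions now carry over. The constant baseline is required for the weights $w(v_1,\dots,v_k)=\theta_{v_1}\cdots\theta_{v_k}$. Put

$$T=\sum_i\Big(\frac{e_i}{|G|}\Big)^{1/k},\qquad S=\Big(\sum_i e_i^{1/k}\Big)^k-\sum_ie_i,\qquad O=|G|-\sum_ie_i,\qquad h_{unb}=\frac{S-O}{S+O}.\tag{1}$$

Here $O$ is the observed heterophilic weight, and $S$ is the heterophilic weight that random mixing would give with the same $e_i$. For undirected graphs, (1) agrees with Section 2.

**Theorem 6.1.** *For every $k\ge2$, Theorems 5.1 and 5.2 hold for undirected $k$-graphs and for directed $k$-graphs, with $T$ and $h_{unb}$ given by (1).*

**Directed graphs.** We obtain a consistent list of properties with a single solution: unbiased homophily of the underlying undirected graph. The list in [1] requires neutrality for all matrices $c_{ij}=a_ib_j$, while ours requires it only for $a=b$. If $a\ne b$, then $T=\sum_i\sqrt{a_ib_i}<1$, so the graph is heterophilic. This reflects that the sources and the targets of its edges tend to lie in different classes. Theorem 5.4 holds for directed graphs with the same proof, so under its assumptions no other baseline is possible.

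**Hypergraphs.** A $k$-uniform hypergraph is homophilic exactly when $\sum_i|E_i|^{1/k}>|E|^{1/k}$. This treats every hyperedge with more than one label as heterophilic. Graded notions, such as majority homophily [12], are not covered.

## 7 Conclusion

In this paper, we study whether desirable properties can identify a homophily measure. The previously known properties cannot. After adding four consistency requirements, each of which is needed, only unbiased homophily remains, up to a change of scale. The same holds for directed graphs and uniform hypergraphs. Any measure that ranks some pair of graphs differently must violate one of the stated properties.

The four requirements are a modeling choice, and they exclude randomization monotonicity. Our proofs also use graphs with arbitrarily many classes. It would be interesting to know how much freedom remains when the number of classes is bounded, and whether graded notions of hypergraph homophily can be characterized in a similar way.

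## A Proof of Theorem 5.1

In Appendices A and B, we work with $k$-graphs in either setting and call them graphs. This proves Theorem 6.1 as well.

An *edge* is a tuple in the directed setting, and a tuple up to reordering in the undirected setting. Let $w(f)$ be the total weight of an edge $f$, and let $[f]$ be the graph whose only edge is $f$, with total weight $1$. Then $G=\sum_fw(f)[f]$. We write $G_{hom}$ and $G_{het}$ for the homophilic and heterophilic parts of this sum.

Two edges have the same *shape* if they differ by renaming nodes and classes. There are finitely many shapes. Let $B$ be the number of homophilic shapes. For $k=2$ these are the loop and the ordinary edge.

A neutral graph can have heterophilic edges, so $R_{base}<R_{max}$. By pooling and scale invariance, any positive linear combination of homophilic graphs is homophilic.

### Step 1. There is a constant $M$ such that every graph with $T\ge M$ is homophilic

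For a homophilic shape $\sigma$ and a heterophilic shape $\tau$, consider the graph

$$[f_1]+[f_2]+\epsilon[f],$$

where $f_1,f_2$ have shape $\sigma$, the edge $f$ has shape $\tau$, and no class meets two of these three edges. At $\epsilon=0$, the value of $h$ is $R_{max}$. By continuity, there is an $\epsilon>0$ for which this graph is homophilic for all of the finitely many pairs $(\sigma,\tau)$. Put $K=\epsilon^{-1/k}$. After rescaling, we see that every graph

$$K^k[f_1]+K^k[f_2]+[f]\tag{2}$$

of this form is homophilic. We claim that $M=B(2K+k+1)$ works.

Let $T(G)\ge M$, and normalize so that $|G|=1$. If $G$ has no heterophilic edges, it is homophilic by maximal agreement. So assume that it has one.

Let $G_i^\sigma$ be the part of $G$ formed by the edges of shape $\sigma$ inside class $i$. Since $x\mapsto x^{1/k}$ is subadditive, $e_i^{1/k}\le\sum_\sigma|G_i^\sigma|^{1/k}$. Hence we can fix a shape $\sigma$ for which the numbers $x_i=|G_i^\sigma|^{1/k}$ satisfy

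$$\sum_ix_i\ge 2K+k+1,\qquad 0\le x_i\le1.$$

Fix a heterophilic edge $f$ of $G$. It meets at most $k$ classes, so the sum of $x_i$ over the other classes is at least $2K+1$. Among those other classes, consider the ones with $x_i>0$. Add them one by one to a set $I_1$ until the sum of their $x_i$ reaches $K$, and let $I_2$ consist of the rest. The first sum is below $K+1$, so

$$X_b:=\sum_{i\in I_b}x_i\ge K\qquad\text{for } b=1,2.$$

For each $i\in I_1\cup I_2$, choose an edge $g_i$ of $G_i^\sigma$. In the graph (2), apply a noisy split to the class of $f_b$ with probabilities $x_i/X_b$, $i\in I_b$, for $b=1,2$. Subclass $i$ then contains one homophilic edge, of shape $\sigma$ and weight $(Kx_i/X_b)^k$. Delete the heterophilic edges created by the splits, rename nodes and classes, and add isolated nodes. By noise tolerance and monotonicity, the resulting graph on $V$,

$$[f]+\sum_{b=1}^2\sum_{i\in I_b}\Big(\frac{Kx_i}{X_b}\Big)^k[g_i],$$

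is homophilic.

Now average over the choices of the edges $g_i$, taking $g_i$ with probability $w(g_i)/x_i^k$. The average of $[g_i]$ is $G_i^\sigma/x_i^k$. By pooling, the graph

$$[f]+\sum_{b=1}^2\Big(\frac K{X_b}\Big)^k\sum_{i\in I_b}G_i^\sigma$$

is homophilic. Since $K\le X_b$, monotonicity shows that $[f]+G_{hom}$ is homophilic.

Finally, multiply this graph by $w(f)$ and sum over all heterophilic edges $f$ of $G$. By pooling, $G_{het}+|G_{het}|\,G_{hom}$ is homophilic. Since $|G_{het}|\le1$, monotonicity shows that $G$ is homophilic.

### Step 2. Every graph with $T>1$ is homophilic

In a product, we have $e_{(i,j)}=e_ie'_j$ and $|G\times G'|=|G||G'|$. Therefore $T(G\times G')=T(G)T(G')$.

Suppose that $T(G)>1$ and $G$ is not homophilic. By the intersection property, no power $G\times\dots\times G$ is homophilic. But $T(G)^n\ge M$ for large $n$, which contradicts Step 1.

### Step 3. No graph with $T<1$ is homophilic

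Let $|G|=1$ and $T(G)<1$. Choose a probability vector $\mu$ on the classes present in $V$ with $\mu_i>e_i^{1/k}$ for all $i$. Then

$$\gamma:=\sum_i\frac{e_i}{\mu_i^{k-1}}<\sum_i\mu_i=1.$$

Choose numbers $\theta_v>0$ whose sum over class $i$ is $\mu_i$. Let $F$ be the graph on $V$ with weights $\theta_{v_1}\cdots\theta_{v_k}$. It is neutral by constant baseline. All its weights are positive, so $F-tG$ is a graph for small $t>0$. As $t\to0$,

$$T(F-tG)=\frac{\sum_i(\mu_i^k-te_i)^{1/k}}{(1-t)^{1/k}}=1+\frac{1-\gamma}{k}\,t+o(t).\tag{3}$$

By Step 2, $F-tG$ is homophilic for small $t>0$. If $G$ were homophilic, then $F=(F-tG)+tG$ would be homophilic by pooling. This is a contradiction.

### Step 4. Neutral and heterophilic graphs

A graph without heterophilic edges has at least two active classes, and so has $T>1$. Thus, every graph with $T\le1$ has a heterophilic edge.

Let $T(G)=1$. Then $T(G^{(t)})>1$ for $t<1$ and $T(G^{(t)})<1$ for $t>1$. Steps 2 and 3 and continuity give $h(G)=R_{base}$.

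Let $T(G)<1$. Add light loops in two classes to get a mixed graph $G'$. Then slightly lower one heterophilic weight to get $G''$. For small enough changes, $T(G'')<1$. By monotonicity and Step 3,

$$h(G)\le h(G')<h(G'')\le R_{base}.\qquad∎$$

## B Proof of Theorem 5.2

**The measure (1) has all the properties.** Expanding the power gives

$$S=\sum(e_{i_1}\cdots e_{i_k})^{1/k},$$

where the sum is over the tuples of classes that are not constant. So $S>0$ exactly when at least two classes are active. In that case, $S$ is strictly increasing in every $e_i$. If $O=0$, then at least two classes are active, so $S+O$ is always positive. Continuity, maximal agreement, and monotonicity follow.

We have $S-O=|G|(T^k-1)$, so $h_{unb}$ has the sign of $T-1$. For the weights $\theta_{v_1}\cdots\theta_{v_k}$, let $\Theta_i$ be the sum of $\theta$ over class $i$. Then $e_i=\Theta_i^k$ and $|G|=(\sum_i\Theta_i)^k$, so $T=1$. This is the constant baseline.

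Geometric means are superadditive by Hölder's inequality, and $O$ is additive. Hence $S-O$ is superadditive, which gives pooling. A noisy split preserves $|G|$ and replaces $e_i$ by the numbers $p_a^ke_i$, so it preserves $T$. Intersection holds because $T$ is multiplicative.

Finally, $h_{unb}$ is a strictly increasing function of $r=S/O\in[0,\infty]$, and $r(G^{(t)})=r(G)/t$. This gives thinning consistency. All the properties are preserved by a continuous strictly increasing $\varphi$.

**No other measure has them.** Let $h$ have the basic properties and Properties 1–4. Let $G$ be mixed, so that $t:=r(G)\in(0,\infty)$. Then $r(G^{(t)})=1$, and $G^{(t)}$ is neutral by Theorem 5.1. For any graph $G'$, thinning consistency and Theorem 5.1 give

$$\operatorname{sign}\big(h(G')-h(G)\big)=\operatorname{sign}\big(h(G'^{(t)})-R_{base}\big)=\operatorname{sign}\big(r(G')-r(G)\big).\tag{4}$$

For $s\in[-1,1]$, let $P_s$ have two nodes with different labels, weight $1+s$ on each homophilic tuple, and weight $1-s$ on each heterophilic tuple. Then $S=(2^k-2)(1+s)$ and $O=(2^k-2)(1-s)$, so $h_{unb}(P_s)=s$.

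Define $\varphi(s)=h(P_s)$. This function is continuous. The graph $P_s$ is mixed for $|s|<1$, so $\varphi$ is strictly increasing by (4). Again by (4), we have $h(G)=\varphi(h_{unb}(G))$ for every mixed $G$. Every graph is a limit of mixed graphs on the same nodes, so the equality holds for all graphs by continuity. ∎

## C Other Homophily Measures

Here we prove Propositions 3.1 and 5.3. All graphs are undirected with $k=2$, and all measures are edge-wise.

### The measures $h_\lambda$

Fix $\lambda>0$. Let $\psi(x)=x$ for $x\ge0$ and $\psi(x)=\lambda x$ for $x<0$. Put $g_{ij}=\sqrt{l_{ii}l_{jj}}$ and

$$\Phi(s)=\sum_{i<j}\psi\big((1-s)g_{ij}-(1+s)l_{ij}\big).$$

The function $\Phi$ is strictly decreasing, and $\Phi(-1)\ge0\ge\Phi(1)$. Let $h_\lambda\in[-1,1]$ be its unique root. Its sign is that of $\Phi(0)=\sum_{i<j}\psi(\delta_{ij})$.

The root is continuous in $L$, since it is unique and $\Phi$ is jointly continuous. It equals $1$ exactly when there are no heterophilic edges, and $-1$ exactly when at most one class is active. It equals $0$ when all $\delta_{ij}$ vanish, which gives the constant baseline.

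The changes in the monotonicity property do not decrease $\Phi(s)$. They increase it strictly if the graph is mixed and $|s|<1$. So $h_\lambda$ has the basic properties.

For a mixed graph, $r=(1+h_\lambda)/(1-h_\lambda)$ is the root of $\sum_{i<j}\psi(g_{ij}-rl_{ij})=0$. Passing to $G^{(t)}$ divides $r$ by $t$. The other graphs keep their values $\pm1$. This gives thinning consistency.

A noisy split of class $i$ replaces $\delta_{ij}$ by the numbers $p_a\delta_{ij}$, and $\delta$ vanishes for each pair of new subclasses. So $\Phi(0)$ is preserved, which gives noise tolerance.

For $\lambda\ge1$, the function $\psi$ is increasing and superadditive. Each $\delta_{ij}$ is superadditive in $L$. Hence $\Phi(0)$ is superadditive, and pooling holds.

### Proof of Proposition 3.1

Define

$$h_\lambda^*=\begin{cases}h_\lambda\cdot h_{edge},&h_\lambda\ge0,\\ h_\lambda\cdot(1-h_{edge}),&h_\lambda<0.\end{cases}$$

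This measure is continuous and has the same sign as $h_\lambda$. It equals $1$ exactly when $h_{edge}=1$, and $-1$ exactly when $h_{edge}=0$.

Consider a change from the monotonicity property that increases $h_{edge}$. It does not decrease $h_\lambda$. If $h_\lambda\ne0$ before the change, the formula shows that $h_\lambda^*$ strictly increases. If $h_\lambda=0$, then the graph is mixed, so $h_\lambda$ and $h_\lambda^*$ become positive. Thus $h_\lambda^*$ satisfies the full list.

If the numbers $\delta_{ij}$ take both signs, then $\sum_{i<j}\psi(\delta_{ij})$ is positive for small $\lambda$ and negative for large $\lambda$. ∎

### The measure $h_{sq}$

Let

$$r=\frac{\sum_{i<j}l_{ii}l_{jj}}{\sum_{i<j}l_{ij}^2}\in[0,\infty],\qquad h_{sq}=\frac{r-1}{r+1},$$

with $h_{sq}=1$ when $r=\infty$. The basic properties follow directly from the formula. Thinning consistency holds since $r(G^{(t)})=r(G)/t^2$.

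The sign of $h_{sq}$ is that of $\operatorname{tr}L-\|L\|$, where $\|L\|$ is the Frobenius norm. Pooling follows from the triangle inequality. Intersection holds since the trace and this norm are both multiplicative.

### The measure $h_\rho$

Let

$$\Psi(G)=\sum_{i:\,D_i>0}l_{ii}^{2/3}D_i^{-1/3}-|G|^{1/3}.$$

The $i$-th term is at most $D_i^{1/3}$, so $\Psi$ is continuous. It strictly decreases in each heterophilic weight. It strictly increases in each $l_{ii}$: for $0<l_{ii}\le D_i<|G|$, the derivative is

$$\tfrac23\,l_{ii}^{-1/3}D_i^{-1/3}-\tfrac13\,l_{ii}^{2/3}D_i^{-4/3}-\tfrac13|G|^{-2/3}\ \ge\ \tfrac13D_i^{-2/3}-\tfrac13|G|^{-2/3}\ >\ 0.$$

As $t\to0$, the value $\Psi(G^{(t)})$ tends to $\sum_il_{ii}^{1/3}-(\sum_il_{ii})^{1/3}$. This limit is positive if at least two classes are active and zero otherwise. If $G$ has a heterophilic edge, then $\Psi(G^{(t)})$ strictly decreases to $-\infty$ as $t$ grows.

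Hence there is a unique $\rho(G)\in[0,\infty]$ such that $\Psi(G^{(t)})$ has the sign of $\rho(G)-t$ for all $t>0$. The sets $\{\rho>t\}$ and $\{\rho<t\}$ are open, so $\rho$ is continuous. Put $h_\rho=(\rho-1)/(\rho+1)$, with $h_\rho=1$ when $\rho=\infty$.

We have $\rho=\infty$ exactly when there are no heterophilic edges, and $0<\rho<\infty$ exactly for mixed graphs. So maximal agreement holds, and monotonicity follows from that of $\Psi$. Thinning consistency holds since $\rho(G^{(t)})=\rho(G)/t$.

The sign of $h_\rho$ is that of $\sum_ic_{ii}^{2/3}a_i^{-1/3}-1$. The sum equals $1$ when $c_{ii}=a_i^2$ for all $i$, is preserved by noisy splits, and is multiplicative. This gives constant baseline, noise tolerance, and intersection.

### Proof of Proposition 5.3

We have verified the basic properties and three of Properties 1–4 for each of $h_2$, $h_{sq}$, and $h_\rho$. Consider a graph with $l_{11}=l_{22}=1$, $l_{34}=l_{43}=l_{56}=l_{65}=z$, and all other entries zero. It is homophilic for $h_{unb}$, $h_2$, $h_{sq}$, and $h_\rho$ exactly when $z$ is less than $1/2$, $1/4$, $1/\sqrt2$, and $3/2$, respectively. By Theorem 5.1, each of the last three measures violates its remaining property.

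The measure $h_{unb}^\alpha$ has the basic properties and the same verdicts as $h_{unb}$, so it has Properties 1–3. It distinguishes graphs with one active class from graphs with none, while $h_{unb}$ does not. By Theorem 5.2, it violates Property 4. ∎

## D Proof of Theorem 5.4

Steps 1, 2, and 4 of Appendix A use the constant baseline only through the inequality $R_{base}<R_{max}$. So we only need a new proof of Step 3.

Let $Z$ be a graph with class adjacency matrix $\begin{pmatrix}\eta&1\\1&\eta\end{pmatrix}$. By continuity, we can fix $\eta\in(0,1)$ such that $Z$ is not homophilic.

Suppose that $G$ is homophilic and $T(G)<1$. All powers of $G$ are homophilic, so we may assume $T(G)<\sqrt\eta$. Choose a rational probability vector $\mu$ with $\mu_i>\sqrt{c_{ii}/\eta}$ for all $i$. Then $\sum_ic_{ii}/\mu_i<\eta$.

Take an even $N$ such that all $N\mu_i$ are integers, and split class $i$ into $N\mu_i$ equally likely subclasses. We get a homophilic graph with $N$ classes and

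$$h_{edge}=\sum_i\frac{c_{ii}}{N\mu_i}<\frac\eta N.$$

Take the disjoint union of its copies under all $N!$ permutations of the classes. This union is homophilic by pooling. In its normalized class adjacency matrix, all diagonal entries are equal and are less than $\eta/N^2$. All off-diagonal entries are also equal, so they are greater than $1/N^2$.

Now split each class of $Z$ into $N/2$ equally likely subclasses and divide all weights by $4$. The diagonal entries of the resulting class adjacency matrix equal $\eta/N^2$, and the others are at most $1/N^2$. Since $h$ is edge-wise and monotone, this graph is homophilic. But noisy splits of $Z$ cannot be homophilic, which is a contradiction. ∎

## E Proof of Theorem 5.5

For a simple graph with $e\ge1$ edges, put $x_i=\sqrt{|E_i|/e}$, so that $T=\sum_ix_i$. Let $M=2\sqrt q+4$.

**Graphs with $T\ge M$ and a heterophilic edge are in $\mathcal H$.** Fix a heterophilic edge $f$. The sum of $x_i$ over the classes not meeting $f$ is at least $2\sqrt q+2$. As in Step 1, we find disjoint sets $I_1,I_2$ of such classes, all with $x_i>0$, such that $\sum_{i\in I_b}x_i>\sqrt q$ for $b=1,2$. Choose positive rational numbers $p_i\le x_i/\sqrt q$ that sum to $1$ on each $I_b$. These choices depend on $f$. Let $N$ be a common denominator of all the $p_i$ for all $f$.

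An *$f$-brick* is a graph consisting of:

- a copy of $K_{N,N}$ between the two classes of $f$;
- for each $i\in I_1\cup I_2$, a *bundle* of $q$ node-disjoint copies of $K_{Np_i,Np_i}$ inside class $i$.

A brick is obtained from the matching in condition 4 by a noisy blow-up and deletion of heterophilic edges. So every brick is in $\mathcal H$.

Let $Q$ be a common multiple of $N$ and all the numbers $qNp_i$, and consider the $eQ$-fold blow-up of $G$. The blow-up of each heterophilic edge splits into $(eQ/N)^2$ copies of $K_{N,N}$. The blow-up of each homophilic edge splits into $e^2$ copies of $K_{Q,Q}$. There are at most $e$ heterophilic edges, so we can assign $e$ of these copies to each of them.

Take a copy of $K_{Q,Q}$ that is assigned to $f$ and lies in a class $i\in I_1\cup I_2$. It is the $Np_i$-fold blow-up of $K_{s,s}$, where $s=Q/(Np_i)$ is divisible by $q$. The graph $K_{s,s}$ splits into perfect matchings, and hence into $s^2/q$ matchings of size $q$. So this copy splits into $s^2/q$ bundles. The number of edge-disjoint bundles that $f$ receives in class $i$ is therefore

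$$|E_i|\cdot e\cdot\frac{Q^2}{qN^2p_i^2}=\Big(\frac{eQ}N\Big)^2\frac{x_i^2}{qp_i^2}\ge\Big(\frac{eQ}N\Big)^2.$$

Thus, every heterophilic copy of $K_{N,N}$ can be completed to a brick, with all bricks edge-disjoint. The remaining edges are homophilic. By condition 1, the blow-up is in $\mathcal H$. By condition 2, so is $G$.

**Graphs with $T>1$ are in $\mathcal H$.** Some power of $G$ has $T\ge2M$. Adding one heterophilic edge on new nodes leaves $T\ge M$, so the resulting graph is in $\mathcal H$. Deleting this edge shows that the power is in $\mathcal H$. By condition 2, $G\in\mathcal H$.

**Graphs with $T<1$ are not in $\mathcal H$.** Choose a rational probability vector $\mu$ with $\mu_i>x_i$ for all $i$. Let $F$ be the $N$-fold noisy blow-up of the one-class complete graph on $V$, with blocks of sizes $N\mu_i$ named by the classes of $G$. Then $F$ contains a labeled copy of $G$, and a fraction $\mu_i^2$ of its edges lies inside class $i$.

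Delete the edges of this copy to get $F'$. The value $T(F')$ is given by (3) with $k=2$, $e_i=x_i^2$, and $t=e/|E(F)|$. So for large $N$ we have $T(F')>1$, and $F'\in\mathcal H$. If $G$ were in $\mathcal H$, then $F$ would be in $\mathcal H$ as an edge-disjoint union. This contradicts condition 3. ∎
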